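# Strong convergence of the relaxed CQ algorithm can fail under a single second-order cone constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

In finite dimensions, a split feasibility problem with second-order cone constraints has a Hölderian error bound, and the relaxed CQ algorithm converges at least at a polynomial rate. We show that in Hilbert spaces one such constraint can destroy strong convergence. For an explicit problem with a unique solution, the CQ algorithm and the relaxed CQ algorithm (with the natural constraint functions) converge weakly but not strongly from every starting point outside a meagre set, under either standard stepsize rule. The same happens for alternating projections between a closed subspace and the product of a Lorentz cone with a subspace. We also locate the obstruction. Suppose that each of the two sets is cut out of a closed affine subspace by finitely many second-order cone constraints and is strictly feasible on its own. Then the CQ algorithm, and the relaxed CQ algorithm with the natural constraint functions and bounded stepsizes, converge strongly unless some constraint sits at the vertex of its cone at every solution and has only zero multipliers.

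## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be a nonzero bounded linear operator, and let $C\subseteq H_1$ and $Q\subseteq H_2$ be closed and convex. The split feasibility problem (SFP) of Censor and Elfving [11] asks for a point $x$ with

$$x\in C\quad\text{and}\quad Ax\in Q. \tag{1.1}$$

Its solution set $S$ is assumed to be nonempty. We study the iteration

$$x_{n+1}=P_{C_n}\big(x_n-\beta_nA^*(\mathbb I-P_{Q_n})Ax_n\big), \tag{1.2}$$

where $C_n\supseteq C$ and $Q_n\supseteq Q$ are closed convex sets and $P$ denotes the metric projection. The choice $C_n=C$, $Q_n=Q$ gives the CQ algorithm of Byrne [10]. If in addition $A=\mathbb I$ and $\beta_n=1$, one obtains alternating projections. Suppose now that

$$C=\{x: c(x)\le0\}\quad\text{and}\quad Q=\{y:q(y)\le 0\}, \tag{1.3}$$

where $c$ and $q$ are convex and bounded on bounded sets. The relaxed CQ algorithm of Yang [21] uses half-spaces.

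**Algorithm 1.** Start from $x_0\in H_1$. At step $n$, select $\xi_n\in\partial c(x_n)$ and $\eta_n\in\partial q(Ax_n)$, and apply (1.2) with

$$C_n:=\{x:c(x_n)+\langle\xi_n,x-x_n\rangle\le0\},\qquad Q_n:=\{y:q(Ax_n)+\langle\eta_n,y-Ax_n\rangle\le0\}. \tag{1.4}$$

Both algorithms converge weakly [15, 20] if, for some $\sigma>0$, the stepsizes satisfy

$$\sigma\le\beta_n\le\frac{2}{\|A\|^2}-\sigma \tag{1.5}$$

or, with $0/0:=0$,

$$\beta_n=\frac{\rho_n\|(\mathbb I-P_{Q_n})Ax_n\|^2}{\|A^*(\mathbb I-P_{Q_n})Ax_n\|^2},\qquad \sigma<\rho_n<2-\sigma. \tag{1.6}$$

Zhang, Wang, Li and Yang [22] proved that Algorithm 1 converges strongly, with a rate, when the SFP has a Hölderian error bound on bounded sets; see [3, 7] for related results. In finite dimensions this hypothesis holds for all semialgebraic data by the Łojasiewicz inequality. For second-order cone constraints, explicit exponents are given in [17]. In infinite dimensions the hypothesis fails already for a linear equation whose operator has nonclosed range. Strong convergence nevertheless holds for linear equations, and projection methods also converge strongly for symmetric and quasi-symmetric sets [2, 6]. One may therefore ask whether data of simple algebraic form guarantee strong convergence even when the error bound is lost.

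Some restriction on the data is needed. Hundal [14] constructed a hyperplane and a cone for which alternating projections do not converge strongly. Baillon [1] had earlier given an example for gradient flows, and simplifications and recent extensions of Hundal's example appear in [4, 9, 18]. The cones in these works are generated by a curve designed so that an orbit follows it. Borwein, Sims and Tam [8] raised the question of norm convergence for realistic sets. We know of no earlier counterexample whose sets are described by linear equations and finitely many inequalities of degree at most two.

Our main result, Theorem 3.4, provides one. In the Hilbert space of sequences with $\sum_j j\,x(j)^2<\infty$, consider the system

$$\Big(\sum_{j\ge1}j\,\big(x(j)-x(j+1)\big)^2\Big)^{1/2}\le 2x(1),\qquad 2^{-j}\big(x(j)-x(j+1)\big)=0\quad(j\ge1). \tag{1.7}$$

Its only solution is $0$. We write it as an SFP in three ways. In each, the CQ algorithm with (1.5) or (1.6), and Algorithm 1 with the natural functions $c,q$ and (1.5), fail to converge strongly from every starting point outside a meagre set. In two of the three, the same is proved for Algorithm 1 with (1.6). The first coordinate vector is one such starting point. The proof computes no orbit. It rests on a geometric property of approximate solutions under which the only possible strong convergence is linear convergence (Theorem 3.2).

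We then identify the feature of (1.7) that is responsible. Suppose that $C$ and $Q$ are each described by finitely many second-order cone constraints and are separately strictly feasible. Theorem 4.2 gives strong convergence, without any error bound for the SFP, unless some constraint is at the vertex of its cone at all solutions and has only zero multipliers. It covers the CQ algorithm with either rule, and Algorithm 1 with the natural functions $c,q$ whenever the stepsizes are bounded.

Section 2 collects the basic estimates. The counterexample is given in Section 3 and the convergence theorem in Section 4.

## 2 Preliminaries

We write $[a]_+:=\max\{a,0\}$, $\mathrm d_\Omega$ for the distance to a set $\Omega$, and $\Omega^\circ$ for the polar of a cone $\Omega$. The *residual* of the SFP is the continuous convex function

$$R(x):=\mathrm d_C(x)+\mathrm d_Q(Ax).$$

**Definition 2.1.** A *run* is a sequence generated by (1.2) with stepsizes (1.5) or (1.6). It is *regular* if

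(R1) there is $\kappa>0$ such that $\mathrm d_C(x_n)\le\kappa\,\mathrm d_{C_n}(x_n)$ and $\mathrm d_Q(Ax_n)\le\kappa\,\mathrm d_{Q_n}(Ax_n)$ for all $n$;

(R2) either $\{\beta_n\}$ is bounded, or $x_n\in C$ for all $n\ge1$.

For a run, set

$$w_n:=(\mathbb I-P_{Q_n})Ax_n,\qquad u_n:=x_n-\beta_nA^*w_n,\qquad v_n:=u_n-x_{n+1},$$

$$g_n:=\|v_n\|+\beta_n\|w_n\|,\qquad \alpha_n:=\|v_n\|^2+2\beta_n\|w_n\|^2-\beta_n^2\|A^*w_n\|^2.$$

Put $\omega(x):=(P_Cx,P_QAx)$, and define an affine function on $H_1\times H_2$ by

$$\ell_n(x,y):=2\langle v_n,x_{n+1}-x\rangle+2\beta_n\langle w_n,P_{Q_n}Ax_n-y\rangle .$$

**Lemma 2.2.** (i) *For every run, $\alpha_n\ge0$, $\ell_n\ge0$ on $C\times Q$, and*

$$\Big|\,\|x_n-x\|^2-\|x_{n+1}-x\|^2-\alpha_n-\ell_n(\omega(x))\Big|\le2g_nR(x)\quad\text{for all }x\in H_1. \tag{2.1}$$

*In particular, $\{\|x_n-z\|\}$ is nonincreasing for each $z\in S$, and $\sum_n\alpha_n<\infty$.*

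(ii) *For every regular run there is $\gamma\ge1$ such that*

$$R(x_n)^2\le\gamma\alpha_n\quad\text{and}\quad g_nR(x_n)\le\gamma\alpha_n\quad\text{for all }n. \tag{2.2}$$

*Consequently $R(x_n)\to0$, and*

$$\|x_{n+1}-x\|\le\|x_n-x\|\quad\text{whenever}\quad R(x)\le\frac{R(x_n)}{2\gamma}. \tag{2.3}$$

*Proof.* Since $C\subseteq C_n$ and $Q\subseteq Q_n$, the variational inequality for projections gives $\ell_n\ge0$ on $C\times Q$. It also gives $\langle A^*w_n,x_n-z\rangle\ge\|w_n\|^2$ for $z\in S$, so (1.6) is well defined. Under either stepsize rule there is $\zeta\in(0,1]$ with

$$\alpha_n\ge\|v_n\|^2+\zeta\beta_n\|w_n\|^2\quad\text{and}\quad\beta_n\|w_n\|^2\ge\zeta\|w_n\|^2. \tag{2.4}$$

Next,

$$\begin{aligned}\|x_n-x\|^2-\|u_n-x\|^2&=2\beta_n\langle w_n,Ax_n-Ax\rangle-\beta_n^2\|A^*w_n\|^2,\\ \|u_n-x\|^2-\|x_{n+1}-x\|^2&=\|v_n\|^2+2\langle v_n,x_{n+1}-x\rangle .\end{aligned}$$

The right-hand sides add up to $\alpha_n+\ell_n(x,Ax)$. Since $|\ell_n(x,Ax)-\ell_n(\omega(x))|\le2g_nR(x)$, assertion (i) follows.

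For (ii), note that $\mathrm d_{Q_n}(Ax_n)=\|w_n\|$ and

$$\mathrm d_{C_n}(x_n)\le\|x_n-x_{n+1}\|\le\|v_n\|+\sqrt{2\beta_n}\,\|w_n\|.$$

By (R1) and (2.4), $R(x_n)=O(\sqrt{\alpha_n})$, and hence $\|v_n\|R(x_n)=O(\alpha_n)$. If $\{\beta_n\}$ is bounded, then $\beta_n\|w_n\|=O(\sqrt{\alpha_n})$. If $x_n\in C$, then $R(x_n)\le\kappa\|w_n\|$. In both cases $\beta_n\|w_n\|R(x_n)=O(\alpha_n)$. The index $n=0$ is included by enlarging $\gamma$, because $\alpha_0=0$ implies $g_0=0$. This proves (2.2), and (2.3) follows from (2.1) and (2.2). □

For a Hilbert space $W$, write elements of $\mathbb R\times W$ as $p=(p^0,\bar p)$. The *second-order cone*, or Lorentz cone, is

$$\mathcal L(W):=\{p:\|\bar p\|\le p^0\}.$$

It is self-dual and has nonempty interior. We say that the SFP has *second-order cone data* if

$$C=\{x\in V_1:s_i(x)\in\mathcal L(W_i),\ i\in I_1\},\qquad Q=\{y\in V_2:s_i(y)\in\mathcal L(W_i),\ i\in I_2\}. \tag{2.5}$$

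Here $I_1,I_2$ are disjoint finite sets, possibly empty, $V_1,V_2$ are closed affine subspaces, and the $s_i$ are continuous affine maps. We also require each set to be strictly feasible: for $j=1,2$, some point of $V_j$ is mapped into $\operatorname{int}\mathcal L(W_i)$ by every $s_i$ with $i\in I_j$. No relation between these two points is assumed. The *natural functions* for (1.3) are

$$c:=\max\Big\{\mathrm d_{V_1},\max_{i\in I_1}(\|\bar s_i\|-s_i^0)\Big\},\qquad q:=\max\Big\{\mathrm d_{V_2},\max_{i\in I_2}(\|\bar s_i\|-s_i^0)\Big\}. \tag{2.6}$$

**Remark 2.3.** (a) Every run of the CQ algorithm is regular.

(b) Algorithm 1 satisfies (R1) whenever $\mathrm d_C=O([c]_+)$ and $\mathrm d_Q=O([q]_+)$ on bounded sets. Indeed, the iterates and the subgradients are bounded, and

$$[c(x_n)]_+=\|\xi_n\|\,\mathrm d_{C_n}(x_n),\qquad[q(Ax_n)]_+=\|\eta_n\|\,\mathrm d_{Q_n}(Ax_n);$$

see [22, Lemma 2.3]. The functions (2.6) have the required property. To see this, project $x$ onto $V_1$ and then move a fraction $O(c(x))$ of the way to the strictly feasible point. The same argument applies to $q$.

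(c) Algorithm 1 satisfies (R2) under (1.5). It also does so under (1.6) if $C=H_1$ or $A=\mathbb I$.

The last two facts of this section are used only in Section 4. The first is the Lagrange multiplier theorem under Slater's condition [16, Section 8.3], combined with the fact that an affine function bounded below on an affine space is constant.

**Proposition 2.4.** *For second-order cone data, regard each $s_i$ as a function on $H_1\times H_2$. If an affine function $\ell$ is nonnegative on $C\times Q$, then there are $\nu_i\in\mathcal L(W_i)$ and a constant $b\ge0$ such that $\ell=b+\sum_i\langle\nu_i,s_i\rangle$ on $V_1\times V_2$.*

Let $Jp:=(p^0,-\bar p)$.

**Lemma 2.5.** *For $p_1,p_2,p_3\in\mathcal L(W)$, each of the nonnegative numbers*

$$p_3^0\langle Jp_1,p_2\rangle,\qquad p_2^0\langle Jp_1,p_3\rangle,\qquad p_1^0\langle Jp_2,p_3\rangle$$

*is at most twice the sum of the other two.*

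*Proof.* If some $p_i=0$, all three numbers vanish. Otherwise we may scale so that all $p_i^0=1$. Then

$$2\langle Jp_i,p_j\rangle=\|\bar p_i-\bar p_j\|^2+(1-\|\bar p_i\|^2)+(1-\|\bar p_j\|^2),$$

and the claim follows from $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. □

## 3 Failure of strong convergence of the relaxed CQ algorithm

In this section $C$ and $Q$ are cones, so that $R$ is positively homogeneous. An error bound controls the distance from an approximate solution to an exact one. We control only the distance to a better approximate solution.

**Definition 3.1.** For $\theta\in(0,1)$ and $k\ge1$, let

$$h_k(\theta):=\sup\big\{\mathrm d_{\{R\le\theta2^{-k}\}}(x):\ \|x\|\le1,\ R(x)\le2^{-k}\big\}.$$

The SFP has the *improvement property* if $\sum_kh_k(\theta)^2<\infty$ for every $\theta\in(0,1)$.

A bound $\mathrm d_S=O(R^\tau)$ on the unit ball gives $h_k(\theta)=O(2^{-k\tau})$. Thus the improvement property is weaker than a Hölderian error bound for $R$. The next theorem shows that when $S=\{0\}$, having the former without the latter makes strong convergence exceptional.

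**Theorem 3.2.** *Let $C$ and $Q$ be closed convex cones with $S=\{0\}$, and suppose that the SFP has the improvement property. Put $\Sigma:=C^\circ+A^*Q^\circ$.*

(i) *Every regular run converges weakly to $0$. If it converges strongly, then it converges linearly and $x_0\in\Sigma$.*

(ii) *If $\inf_{\|y\|=1}R(y)=0$, then $\Sigma$ is meagre in $H_1$.*

*Proof.* Since $R$ is weakly lower semicontinuous and vanishes only at $0$, every bounded sequence with residuals tending to zero converges weakly to $0$. This gives the first assertion of (i).

Let $\gamma$ be as in Lemma 2.2 and put $h_k:=h_k(1/(8\gamma))$. Choose $k_0$ with $\sum_{k\ge k_0}h_k^2\le1/4$. Assume that $\|x_n\|\to0$. We claim that

$$R(x_n)\ge2^{-k_0}\|x_n\|\quad\text{for all }n. \tag{3.1}$$

Suppose that (3.1) fails for $n=N$. Property (2.3) is preserved when the whole sequence is multiplied by a positive number, so we may assume that $\|x_N\|=1$. For $k\ge k_0$, let $n_k$ be the first $n\ge N$ with $R(x_n)\le2^{-k}$. Then $n_{k_0}=N$.

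Fix $k\ge k_0$, and write $x:=x_{n_k}$ and $x':=x_{n_{k+1}}$. Since $\|x\|\le1$, there is $y$ with

$$\|x-y\|\le h_k\quad\text{and}\quad R(y)\le2^{-k}/(8\gamma).$$

For $n_k\le n<n_{k+1}$ we have $R(x_n)>2^{-k-1}$, and so $R(2y)\le R(x_n)/(2\gamma)$. Applying (2.3) to the point $2y$ at each of these steps gives

$$\|x'-2y\|\le\|x-2y\|.$$

Now use the identity $\|u\|^2+\|u-2y\|^2=2\|u-y\|^2+2\|y\|^2$ with $u=x$ and with $u=x'$, and subtract. We obtain

$$\|x\|^2-\|x'\|^2\le2\|x-y\|^2\le2h_k^2 .$$

Hence $\|x_{n_k}\|^2\ge1/2$ for all $k\ge k_0$. If $\{n_k\}$ were bounded, some $x_{n_k}$ would be a nonzero solution. Therefore $n_k\to\infty$, which contradicts $\|x_n\|\to0$. This proves (3.1).

By (2.1) with $x=0$, (2.2) and (3.1),

$$\|x_{n+1}\|^2\le\|x_n\|^2-\alpha_n\le(1-4^{-k_0}/\gamma)\|x_n\|^2,$$

so the convergence is linear. Moreover, $g_nR(x_n)\le\gamma\alpha_n\le\gamma\|x_n\|^2$, and $g_n=0$ if $x_n=0$. Thus $g_n\le2^{k_0}\gamma\|x_n\|$ and $\sum_ng_n<\infty$. Summing $x_n-x_{n+1}=v_n+\beta_nA^*w_n$ yields

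$$x_0=\sum_nv_n+A^*\sum_n\beta_nw_n,$$

where both series converge absolutely. The functional $\langle v_n,\cdot\rangle$ is bounded above on $C_n$, hence on the cone $C$, so $v_n\in C^\circ$. Likewise $w_n\in Q^\circ$. It follows that $x_0\in\Sigma$.

(ii) Let $\Sigma_1$ consist of the vectors $v+A^*w$ with $v\in C^\circ$, $w\in Q^\circ$ and $\|v\|,\|w\|\le1$. This set is weakly compact, hence closed, and $\Sigma=\bigcup_{N\ge1}N\Sigma_1$. Also,

$$\langle x,y\rangle\le R(y)\quad\text{for all }x\in\Sigma_1,\ y\in H_1. \tag{3.2}$$

If $\Sigma_1$ contained a ball with centre $x$ and radius $\varepsilon>0$, then $\langle x,y\rangle+\varepsilon\|y\|\le R(y)$ for all $y$. Take unit vectors $y_k$ with $R(y_k)\to0$. They converge weakly to $0$, which gives $\varepsilon\le0$, a contradiction. So $\Sigma_1$ is nowhere dense. □

We now turn to the system (1.7). Let $H$ be the Hilbert space of real sequences $x=(x(j))_{j\ge1}$ with

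$$\|x\|^2:=\sum_{j\ge1}j\,x(j)^2<\infty .$$

Define

$$(Dx)(j):=x(j)-x(j+1),\qquad(Tx)(j):=2^{-j}(Dx)(j).$$

Then $\|D\|\le2$, and $T:H\to H$ is compact. It is injective because $H$ contains no nonzero constant sequence. Put

$$f(x):=\|Dx\|-2x(1),\qquad K:=\{x:f(x)\le0\},\qquad R_0(x):=[f(x)]_++\|Tx\|.$$

The function $f$ is sublinear and Lipschitz. For $m\ge1$, consider the closed convex cone

$$K_m:=\{x\in K:x(1)=\dots=x(m)\}$$

and the vector $\varphi_m(j):=\min\{1,[2-j/m]_+\}$. We have $\|D\varphi_m\|^2=m^{-2}\sum_{j=m}^{2m-1}j\le3/2$. Therefore

$$\varphi_m\in K_m,\qquad f(\varphi_m)\le-\tfrac34,\qquad1\le\|\varphi_m\|\le\sqrt2\,m,\qquad R_0(\varphi_m)\le2^{1-m}. \tag{3.3}$$

**Lemma 3.3.** (i) *$\mathrm d_{K_m}(x)\le7m2^mR_0(x)$ for all $x\in H$.*

(ii) *$\mathrm d_{K_{m+1}}(x)\le24\|x\|/m$ for all $x\in K_m$.*

(iii) *Fix $M\ge1$ and $\theta\in(0,1)$. As $k\to\infty$, every $x$ with $\|x\|\le1$ and $R_0(x)\le M2^{-k}$ lies within distance $O(k^{-1}\log k)$ of a point $y$ with $R_0(y)\le\theta2^{-k}$, uniformly in $x$.*

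*Proof.* (i) Let $\varepsilon:=R_0(x)$. Then $|(Dx)(j)|\le2^j\varepsilon$, so $|x(j)-x(m)|\le2^m\varepsilon$ for $j\le m$. Put $y(j):=x(\max\{j,m\})$. We have $\|x-y\|\le m2^m\varepsilon$ and $\|Dy\|\le\|Dx\|$, and hence $f(y)\le3\cdot2^m\varepsilon$. By (3.3), $y+4\cdot2^m\varepsilon\,\varphi_m\in K_m$. This point is within $(1+4\sqrt2)m2^m\varepsilon$ of $x$.

(ii) Let $r:=x(1)$ and $\delta:=x(m)-x(m+1)$. We may assume that $\delta\ne0$. Since $x\in K$, the number $a:=\sqrt m\,|\delta|$ lies in $(0,2r]$. We remove the difference $\delta$ and spread it over the next

$$L:=\min\{m,\lceil32r^2/a^2\rceil\}$$

places. Set $b(j):=0$ for $j\le m$ and $b(m+1+i):=\delta[1-i/L]_+$ for $i\ge0$. The vector $b$ has $L$ nonzero entries, all with index at most $2m$. Thus

$$\|b\|^2\le2La^2\le72r^2,\qquad\sum_{j>m}j\,(Db)(j)^2\le\frac{2a^2}{L}.$$

The vector $y:=x+b$ satisfies $y(1)=\dots=y(m+1)=r$. Moreover,

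$$\sum_{j>m}j\,(Dx)(j)^2\le4r^2-a^2\le\Big(2r-\frac{a^2}{4r}\Big)^2 .$$

The triangle inequality now gives

$$f(y)\le a\sqrt{2/L}-\frac{a^2}{4r}.$$

If $L\ge32r^2/a^2$, the right-hand side is nonpositive. Otherwise $L=m$, and maximizing over $a$ bounds it by $2r/m$. In both cases (3.3) gives $y+\frac{8r}{3m}\varphi_{m+1}\in K_{m+1}$. Therefore

$$\mathrm d_{K_{m+1}}(x)\le\sqrt{72}\,r+\frac{8\sqrt2\,(m+1)}{3m}\,r\le12\sqrt2\,r .$$

Finally, $\|x\|^2\ge r^2m^2/2$, which proves (ii).

(iii) For large $k$, let $m:=k-\lceil2\log_2k\rceil$ and $l:=k+1+\lceil\log_2(1/\theta)\rceil$. Project $x$ successively onto $K_m,K_{m+1},\dots,K_l$, and call the result $y$. These projections do not increase the norm, so (i) and (ii) give

$$\|x-y\|\le\frac{7M}{k}+\frac{24(l-m)}{m}=O\Big(\frac{\log k}{k}\Big).$$

Since $y\in K_l$, we have $R_0(y)=\|Ty\|\le2^{-l}\|Dy\|\le2^{1-l}\le\theta2^{-k}$. □

Let $Z:=\mathbb R\times H\times H$. Define

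$$G:H\to Z,\quad Gx:=(2x(1),Dx,Tx),\qquad F:=\mathcal L(H)\times\{0\}\subseteq Z.$$

The system (1.7) can be written as an SFP in the following ways:

(P1) $H_1=H_2=H$, $\ C=K$, $\ A=T$, $\ Q=\{0\}$;

(P2) $H_1=H$, $H_2=Z$, $\ C=H$, $\ A=G$, $\ Q=F$;

(P3) $H_1=H_2=H\times Z$, $\ C=H\times F$, $\ A=\mathbb I$, $\ Q=\{(x,Gx):x\in H\}$.

Each has second-order cone data with exactly one cone constraint, and in each case $S=\{0\}$. Our main theorem is the following.

**Theorem 3.4.** *For each of* (P1), (P2) *and* (P3) *there is a meagre set $\Sigma\subseteq H_1$ such that every regular run with $x_0\notin\Sigma$ converges weakly but not strongly. This applies to*

(a) *the CQ algorithm with* (1.5) *or* (1.6), *for all three problems;*

(b) *Algorithm 1 with the functions* (2.6) *and* (1.5), *for all three problems;*

(c) *Algorithm 1 with the functions* (2.6) *and* (1.6), *for* (P2) *and* (P3).

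*If $x\in H$ is nonzero and has nonnegative entries, then $x\notin\Sigma$ for* (P1) *and* (P2), *and $(x,0)\notin\Sigma$ for* (P3).

*Proof.* Write $\asymp$ for equality up to positive constant factors. Since $f$ is Lipschitz and $x+\frac43[f(x)]_+\varphi_1\in K$, we have $\mathrm d_K\asymp[f]_+$. Similarly, $\mathrm d_{\mathcal L(H)}(p)\asymp[\|\bar p\|-p^0]_+$. Thus $R\asymp R_0$ for (P1) and (P2), and Lemma 3.3(iii) gives $h_k(\theta)=O(k^{-1}\log k)$.

For (P3),

$$R(x,u)\asymp\mathrm d_F(u)+\|u-Gx\|\asymp R_0(x)+\|u-Gx\|.$$

Suppose that $\|(x,u)\|\le1$ and $R(x,u)\le2^{-k}$. Apply Lemma 3.3(iii) to $x$, with $\theta$ reduced by a constant factor, and let $y$ be the resulting point. Then $R(y,Gy)\le\theta2^{-k}$ and

$$\|(x,u)-(y,Gy)\|\le(1+\|G\|)\|x-y\|+\|u-Gx\|=O(k^{-1}\log k).$$

So all three problems have the improvement property.

By (3.3), the vectors $\varphi_m$, or $(\varphi_m,G\varphi_m)$ for (P3), have norm at least $1$ and residual tending to $0$. Hence Theorem 3.2 applies, and $\Sigma=C^\circ+A^*Q^\circ$ is meagre. The runs in (a)–(c) are regular by Remark 2.3.

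Finally, let $x$ have nonnegative entries with $x(j)>0$ for some $j$. Then $\langle x,\varphi_m\rangle\ge j\,x(j)$ for all $m\ge j$. Testing (3.2) with the vectors just described shows that $x$, or $(x,0)$ for (P3), belongs to no multiple of $\Sigma_1$. □

Taking $\beta_n=1$ in (P3), we obtain a counterpart of Hundal's example with a standard cone.

**Corollary 3.5.** *Alternating projections between the cone $H\times\mathcal L(H)\times\{0\}$ and the graph of $G$, which is a closed subspace, fail to converge strongly from every starting point outside a meagre set.*

**Remark 3.6.** (a) As in [14, 18], the underlying idea is that an orbit can turn through angles that are square summable but not summable while keeping part of its norm. Here this behaviour is forced by an estimate on the level sets of the residual. For that reason one problem serves for all the stepsizes and outer approximations allowed in Definition 2.1.

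(b) The restriction of (P1) to any finite-dimensional subspace of $H$ has an error bound with exponent $1$, because $T$ is injective. By [22, Theorem 3.3], Algorithm 1 converges linearly on every such restriction. The failure therefore does not appear in the asymptotic behaviour of any fixed discretization of this kind.

## 4 Strong convergence in the nondegenerate case

Throughout this section the SFP has second-order cone data (2.5), and each $s_i$ is regarded as a function on $H_1\times H_2$. The sets $C$ and $Q$ need not be cones.

**Definition 4.1.** A *multiplier* is a family $\mu_i\in\mathcal L(W_i)$, $i\in I_1\cup I_2$, for which there is $u\in H_2$ with

$$\sum_i\langle\mu_i,s_i(x,y)\rangle=\langle u,y-Ax\rangle\quad\text{for all }(x,y)\in V_1\times V_2. \tag{4.1}$$

Constraint $i$ is *degenerate* if $W_i\ne\{0\}$, $s_i(z,Az)=0$ for every $z\in S$, and $\mu_i=0$ for every multiplier.

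A degenerate constraint corresponds to a block on which both the primal and the dual variables vanish, in the optimal partition of second-order cone programming; see [5].

**Theorem 4.2.** *Suppose that the SFP has second-order cone data and that no constraint is degenerate. Then every regular run converges strongly to a point of $S$. In particular, this holds for the CQ algorithm with* (1.5) *or* (1.6), *and for Algorithm 1 with the functions* (2.6) *and bounded stepsizes satisfying* (1.5) *or* (1.6).

We shall compare the numbers $\ell_n(\omega(x_k))$ with inner products of nonnegative vectors of a fixed dimension. Such factorizations of slacks are familiar from the theory of lifts of convex sets [12]. The following lemma turns an approximate factorization into an inequality of the kind that Sakai [19] used for subspaces.

An *$m$-chain* consists of points $y_0,\dots,y_N$ of a Hilbert space, vectors $\lambda_1,\dots,\lambda_N,r_0,\dots,r_N\in\mathbb R^m_+$, and numbers $\varepsilon_1,\dots,\varepsilon_N\ge0$, subject to the following conditions. With

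$$d(s,t):=\|y_s-y_t\|,\qquad\Lambda(s,t):=\sum_{s<j\le t}\lambda_j,\qquad E(s,t):=\sum_{s<j\le t}\varepsilon_j,$$

we require for all $0\le s<t\le N$ that

$$d(t-1,t)^2\le\varepsilon_t, \tag{4.2}$$

$$d(s,t)^2\le2\Lambda(s,t)\cdot r_t+E(s,t), \tag{4.3}$$

$$\Lambda(s,t)\cdot r_t\le2d(s,t)^2+E(s,t). \tag{4.4}$$

The restriction of an $m$-chain to an interval of indices is again an $m$-chain.

**Lemma 4.3.** *For each $m\ge0$ there is $\Gamma_m<\infty$ such that every $m$-chain satisfies $d(0,N)^2\le\Gamma_mE(0,N)$.*

*Proof.* By (4.3) we may take $\Gamma_0=1$. Let $m\ge1$, and assume that $\Gamma_{m-1}$ exists. For $0\le p\le m$ and $L\ge1$, call an $m$-chain *$(p,L)$-pinned* if some $a\in\mathbb R_+^m$ with at most $p$ nonzero entries satisfies

$$1\le a\cdot r_t\le L\quad\text{for all }t.$$

*Step 1: there is $B(p,L)<\infty$ such that $d(0,N)^2\le B(p,L)E(0,N)$ for all $(p,L)$-pinned $m$-chains.*

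We use induction on $p$. For $p=0$ there is no such chain, and we put $B(0,L):=0$. Let $p\ge1$ and $B':=B(p-1,2L)$. Choose $i$ with $a^i>0$, and call an index $t$ *high* if $a^ir^i_t\ge1/2$. An interval without high indices is $(p-1,2L)$-pinned: replace $a^i$ by $0$ and double the other entries of $a$.

Suppose that $s<t$ and that no high index lies strictly between them. If $t\ge s+2$, then

$$d(s,t)\le\sqrt{\varepsilon_{s+1}}+\sqrt{B'E(s+1,t-1)}+\sqrt{\varepsilon_t}.$$

Hence $d(s,t)^2\le(B'+2)E(s,t)$. By (4.2), this also holds if $t=s+1$. Now (4.4) gives

$$\Lambda^i(s,t)\,r^i_t\le(2B'+5)E(s,t).$$

For arbitrary $s<t$, split the interval at the high indices strictly between $s$ and $t$. Every high index $t'$ satisfies $r_t^i\le L/a^i\le2Lr^i_{t'}$. Adding the estimates for the pieces, we get

$$\Lambda^i(s,t)\,r^i_t\le2L(2B'+5)E(s,t).$$

Consequently, deleting coordinate $i$ and multiplying all $\varepsilon_j$ by $1+4L(2B'+5)$ produces an $(m-1)$-chain. We may thus take $B(p,L):=\Gamma_{m-1}\big(1+4L(2B'+5)\big)$.

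*Step 2: the general case.* Write $d:=d(0,N)$ and $E:=E(0,N)$, and suppose that $d^2>192E$. Let $s$ be the least index such that $d(t,N)\le d/8$ for all $t\ge s$. Then $s\ge1$ and $d(s-1,N)>d/8$.

For $s\le t\le N$ we have $7d/8\le d(0,t)\le9d/8$ and $d(s,t)\le d/4$. Since $\Lambda(0,s)=\Lambda(0,t)-\Lambda(s,t)$, inequalities (4.3) and (4.4) yield

$$\Lambda(0,s)\cdot r_t\ge\frac12\Big(\frac{49}{64}d^2-E\Big)-\Big(\frac{d^2}{8}+E\Big)\ge\frac{d^2}4,\qquad\Lambda(0,s)\cdot r_t\le\frac{81}{32}d^2+E\le3d^2 .$$

So the restriction to $\{s,\dots,N\}$ is $(m,12)$-pinned, with $a=4\Lambda(0,s)/d^2$. By Step 1 and (4.2),

$$\frac{d^2}{64}\le\big(d(s-1,s)+d(s,N)\big)^2\le\big(1+B(m,12)\big)E .$$

The lemma follows with $\Gamma_m:=\max\{192,\,64(1+B(m,12))\}$. □

*Proof of Theorem 4.2.* The set $S$ is convex, sums of multipliers are multipliers, and the cones are pointed. Hence there are a single $z\in S$ and a single multiplier $(\mu_i)$ such that every constraint has one of the following types:

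- *linear*: $W_i=\{0\}$;
- *primal*: $s_i(z,Az)\ne0$;
- *dual*: $\mu_i\ne0$.

Assign one type to each constraint, and let $m$ be the number of constraints. Put $\omega_k:=\omega(x_k)$ and $R_k:=R(x_k)$. By (2.1),

$$\Delta_n:=\|x_n-z\|^2-\|x_{n+1}-z\|^2=\alpha_n+\ell_n(z,Az).$$

The sequence $\{\Delta_n\}$ is summable. Below, the constants in $O(\cdot)$ do not depend on $n$ or $k$.

*Step 1: an approximate factorization.* By Proposition 2.4,

$$\ell_n=b_n+\sum_i\langle\nu_{n,i},s_i\rangle\quad\text{on }V_1\times V_2,$$

with $b_n\ge0$ and $\nu_{n,i}\in\mathcal L(W_i)$. Evaluation at $(z,Az)$ gives

$$b_n\le\Delta_n\quad\text{and}\quad\langle\nu_{n,i},s_i(z,Az)\rangle\le\Delta_n. \tag{4.5}$$

The sequences $\{x_n\}$ and $\{P_{Q_n}Ax_n\}$ are bounded. So the value of $\ell_n$ at a fixed pair of strictly feasible points is $O(g_n)$, and it follows that $\nu_{n,i}^0=O(g_n)$. By (4.1),

$$\langle\mu_i,s_i(\omega_k)\rangle\le\langle u,P_QAx_k-AP_Cx_k\rangle=O(R_k).$$

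Combining these estimates with (2.2), we obtain

$$\nu_{n,i}^0\,\langle\mu_i,s_i(\omega_k)\rangle=O(\Delta_n)\quad\text{whenever }R_k\le R_n. \tag{4.6}$$

Put $\pi_i:=s_i(z,Az)/s_i^0(z,Az)$ for a primal constraint, and $\pi_i:=J\mu_i/\mu_i^0$ for a dual constraint. Lemma 2.5, applied to $J\nu_{n,i}$, $s_i(\omega_k)$ and $\pi_i$, shows that each of

$$X_1:=\langle\nu_{n,i},s_i(\omega_k)\rangle,\qquad X_2:=\langle\nu_{n,i},\pi_i\rangle\,s_i^0(\omega_k),\qquad X_3:=\nu_{n,i}^0\,\langle J\pi_i,s_i(\omega_k)\rangle$$

is at most twice the sum of the other two. Both $X_2$ and $X_3$ are products of a nonnegative number depending on $n$ and a nonnegative number depending on $k$. We define $\hat\lambda_n^i$ and $\hat r_k^i$ as follows.

- For a primal constraint, they are the two factors of $X_3$. In this case $X_2=O(\Delta_n)$, by (4.5) and the boundedness of $\{\omega_k\}$.
- For a dual constraint, they are the two factors of $X_2$. In this case $X_3=O(\Delta_n)$ when $R_k\le R_n$, by (4.6).
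- For a linear constraint, they are $\nu^0_{n,i}$ and $s_i^0(\omega_k)$, whose product is $\langle\nu_{n,i},s_i(\omega_k)\rangle$.

Sum over $i$ and recall that $b_n\le\Delta_n$. We find $M\ge1+2\gamma$ such that, with $\delta_n:=M\Delta_n$,

$$\ell_n(\omega_k)\le2\hat\lambda_n\cdot\hat r_k+\delta_n,\qquad\hat\lambda_n\cdot\hat r_k\le2\ell_n(\omega_k)+\delta_n\qquad\text{if }R_k\le R_n. \tag{4.7}$$

By (2.1) and (2.2), we also have

$$\big|\,\|x_n-x_k\|^2-\|x_{n+1}-x_k\|^2-\ell_n(\omega_k)\big|\le\delta_n\qquad\text{if }R_k\le R_n. \tag{4.8}$$

*Step 2: a Cauchy subsequence.* If some $R_n=0$, then $x_n\in S$ and the run is constant from then on. Otherwise, following an idea from the analysis of the Landweber iteration [13], we pass to iterates of smallest residual. Let $k_0:=0$, and let $k_{j+1}$ be the least $k>k_j$ with $R_k\le R_{k_j}$. These indices exist because $R_n\to0$, and

$$R_{k_j}\le R_n\quad\text{for all }n<k_{j+1}. \tag{4.9}$$

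Define

$$y_j:=x_{k_j},\qquad r_j:=\hat r_{k_j},\qquad\lambda_j:=\sum_{k_{j-1}\le n<k_j}\hat\lambda_n,\qquad\varepsilon_j:=3\sum_{k_{j-1}\le n<k_j}\delta_n .$$

Use (4.8) with $k=k_{t-1}$, sum over $k_{t-1}\le n<k_t$, and recall that $\ell_n(\omega_k)\ge0$. This gives (4.2). Next use (4.7) and (4.8) with $k=k_t$, and sum over $k_s\le n<k_t$. This gives (4.3) and (4.4). All these applications are justified by (4.9).

Lemma 4.3 now yields

$$\|y_s-y_t\|^2\le3\Gamma_m\sum_{n\ge k_s}\delta_n\quad\text{for }s<t.$$

Hence $\{y_j\}$ converges strongly to some $x^*$, and $R(x^*)=0$. Since $\{\|x_n-x^*\|\}$ is nonincreasing, the whole run converges strongly to $x^*$. □

The following corollary shows that the nonclosed range in (P1) and the empty interior of the cone in (P3) cannot be avoided.

**Corollary 4.4.** *In* (2.5), *let $V_1=H_1$ and $I_1=\{1\}$. Every regular run converges strongly in each of the following cases:*

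(i) *$Q=\{b\}$ and $A$ has closed range;*

(ii) *$A=\mathbb I$ and $Q$ is a closed affine subspace;*

(iii) *$V_2=H_2$, $I_2=\{2\}$, and the range of $A$ contains a strictly feasible point of $Q$.*

*Proof.* In cases (i) and (ii), take $V_2=Q$ and $I_2=\emptyset$, and fix $z\in S$. If the affine set $s_1(A^{-1}Q)$ meets $\operatorname{int}\mathcal L(W_1)$, then $s_1$ is nonzero at some solution. Otherwise, separation gives a nonzero $\mu_1\in\mathcal L(W_1)$ such that $\langle\mu_1,s_1\rangle$ is a nonpositive constant on $A^{-1}Q$. Evaluation at $z$ shows that this constant is $0$. Thus $\langle\mu_1,s_1(x)\rangle=\langle a,z-x\rangle$ for some $a$ orthogonal to $A^{-1}Q-z$. In case (i) we have $a=A^*u$ for some $u$, and in case (ii) we take $u=a$. In both cases (4.1) holds, so the constraint is not degenerate.

In case (iii), apply the same argument to the affine set $\{(s_1(x),s_2(Ax)):x\in H_1\}$. Either some solution is strictly feasible for both constraints, or there is a nonzero pair $(\mu_1,\mu_2)\in\mathcal L(W_1)\times\mathcal L(W_2)$ with

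$$\langle\mu_1,s_1(x)\rangle+\langle\mu_2,s_2(Ax)\rangle=0\quad\text{for all }x\in H_1 .$$

Such a pair is a multiplier. The two strict feasibility assumptions exclude $\mu_1=0$ and $\mu_2=0$. Theorem 4.2 completes the proof. □

**Remark 4.5.** (a) Theorem 4.2 applies where neither error bounds [7, 22] nor symmetry [2, 6] are available. Let $A$ and $B$ be compact injective operators on $\ell_2$, and let $Q=\{0\}$. Let $C=\{x:\|Bx\|\le\langle a,x\rangle\}$ be strictly feasible, with $a$ in the range of $A^*$. Then $\mu=(1,0)$ is a multiplier, so every regular run converges strongly. However, an orthonormal sequence has residual tending to $0$ and stays at distance $1$ from $S=\{0\}$. Moreover, $C\cap(-C)=\{0\}$.

(b) The constraint in (P1) is degenerate, as it must be. Evaluating (4.1) at $(\varphi_m,0)$ gives $\frac34\mu^0\le\|u\|\,\|T\varphi_m\|\to0$. Degeneracy alone does not force failure, since every regular run converges in finite dimensions.

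## 5 Conclusion

The strong convergence established in [22] does not extend to all problems with second-order cone data in Hilbert spaces, although such data always have a Hölderian error bound in finite dimensions. One cone constraint together with a linear equation can make the CQ algorithm, the relaxed CQ algorithm and alternating projections fail to converge strongly from all starting points outside a meagre set. For separately strictly feasible sets and regular runs, failure requires a degenerate constraint. Our results do not cover runs of Algorithm 1 in which the stepsizes (1.6) are unbounded and the iterates leave $C$.

## References

[1] J.-B. Baillon. Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. *J. Funct. Anal.*, 28: 369–376, 1978.

[2] J.-B. Baillon, R. E. Bruck and S. Reich. On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces. *Houston J. Math.*, 4: 1–9, 1978.

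[3] H. H. Bauschke and J. M. Borwein. On projection algorithms for solving convex feasibility problems. *SIAM Rev.*, 38: 367–426, 1996.

[4] H. H. Bauschke and T. T. Tung. A family of alternating projection examples whose Cesàro means fail to converge strongly. arXiv:2611.14829, 2026.

[5] J. F. Bonnans and H. Ramírez C. Perturbation analysis of second-order cone programming problems. *Math. Program.*, 104: 205–227, 2005.

[6] P. A. Borodin and E. Kopecká. Convergence of remote projections onto convex sets. arXiv:2312.17574.

[7] J. M. Borwein, G. Li and M. K. Tam. Convergence rate analysis for averaged fixed point iterations in common fixed point problems. *SIAM J. Optim.*, 27: 1–33, 2017.

[8] J. M. Borwein, B. Sims and M. K. Tam. Norm convergence of realistic projection and reflection methods. *Optimization*, 64: 161–178, 2015.

[9] M. N. Bùi, H. Luo and X. Wang. The Douglas–Rachford algorithm for normal cones converges only weakly. arXiv:2610.26147, 2026.

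[10] C. Byrne. Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Problems*, 18: 441–453, 2002.

[11] Y. Censor and T. Elfving. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms*, 8: 221–239, 1994.

[12] J. Gouveia, P. A. Parrilo and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38: 248–264, 2013.

[13] M. Hanke, A. Neubauer and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numer. Math.*, 72: 21–37, 1995.

[14] H. S. Hundal. An alternating projection that does not converge in norm. *Nonlinear Anal.*, 57: 35–61, 2004.

[15] G. López, V. Martín-Márquez, F. Wang and H.-K. Xu. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Problems*, 28: 085004, 2012.

[16] D. G. Luenberger. *Optimization by Vector Space Methods*. Wiley, New York, 1969.

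[17] Z.-Q. Luo and J. F. Sturm. Error analysis. In *Handbook of Semidefinite Programming*, pages 163–189. Kluwer, Boston, 2000.

[18] E. Matoušková and S. Reich. The Hundal example revisited. *J. Nonlinear Convex Anal.*, 4: 411–427, 2003.

[19] M. Sakai. Strong convergence of infinite products of orthogonal projections in Hilbert space. *Appl. Anal.*, 59: 109–120, 1995.

[20] H.-K. Xu. Iterative methods for the split feasibility problem in infinite-dimensional Hilbert spaces. *Inverse Problems*, 26: 105018, 2010.

[21] Q. Yang. The relaxed CQ algorithm solving the split feasibility problem. *Inverse Problems*, 20: 1261–1266, 2004.

[22] L. Zhang, J. Wang, C. Li and X. Yang. Convergence rate of the relaxed CQ algorithm under Hölderian type error bound property.
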